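# One-Shot Federated Classification in Hyperbolic Spaces and VC Classes via Unanimous Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated classifier for the Poincaré disc of Prakash et al. (2024), each client sends a single message, consisting of the convex hulls of its classes. Privacy leakage is measured by the number of points revealed. Exact hulls preserve the accuracy of centralized training, but they may expose every local point. We determine how accurate any one-shot method can be when each of $L$ clients holds $n$ i.i.d. realizable examples and reveals at most $k$ of them.

First, for the Poincaré disc and all $4\le k\le n$, we prove that the minimax error is $\Theta(\min\{1/(n\sqrt L),\,1/(kL)\})$. Thus four points per client are as useful as $n/\sqrt L$ points, while the centralized rate requires a constant fraction of the data. Second, we show that every class of VC dimension $d\ge2$ can be learned with error $O(d/(nL^{1/d}))$ from $O(d^4\log^2 n)$ points per client. Third, we prove that this rate is optimal over such classes, up to a universal constant, even if each client may reveal $n/(d^3L)$ points. In the worst case, substantial gains from one-shot collaboration therefore require exponentially many clients. Fourth, for the $d$-dimensional Poincaré ball, we show that the optimal gain over local training is $L^{\Theta(1/d)}$.

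## 1 Introduction

Hyperbolic spaces represent hierarchical data in few dimensions. Such data, for instance single-cell expression profiles, is often held by institutions that cannot pool it. Prakash et al. (2024) therefore proposed a federated learning (FL) scheme for the Poincaré disc in which each client transmits, once, the quantized extreme points of its classes. They count these points as the leakage of the scheme, and show that $n$ uniform points have $O(n^{1/3})$ extreme points on average. For other distributions, all $n$ points can be extreme.

This leaves open how many points a client has to reveal. Suppose that $L$ clients each draw $n$ examples from a common distribution, labeled by a class of VC dimension $d$. Centralized training has error of order $d/(nL)$. With $k$ revealed points per client, there are two standard options. Adopting one client's classifier gives order $d/n$, and collecting $k$ random points per client gives order $d/(kL)$. When $kL\le n$, neither improves on a client working alone. To our knowledge, no better distribution-free guarantee was known for general VC classes or for halfplanes, and no lower bound excluded the centralized rate.

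We show that the answer lies strictly between the local and the centralized rates. Our contributions are the following.

- **The Poincaré disc.** We find the full trade-off between leakage and accuracy, up to constants (Theorem 5.1). A protocol revealing four points per client gains a factor $\sqrt L$ over local training. Every protocol that attains the centralized rate has linear worst-case leakage, as convex hulls do.
- **A protocol for all VC classes.** With polylogarithmic leakage, one round gains a factor $L^{1/d}$ (Theorem 5.2(a)). The server follows a committee of local classifiers where it is unanimous, and settles disagreements using mistakes reported by the clients.
- **A matching lower bound.** The rate $d/(nL^{1/d})$ cannot be improved in general, even by randomized protocols with arbitrary output classifiers (Theorem 5.2(b)).
- **The Poincaré ball.** In dimension $d$, the optimal exponent of $L$ lies between about $2/d$ and about $3/d$ (Theorem 5.3). For $d\ge3$ we do not determine it exactly.

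## 2 Related Works

**Classification in Hyperbolic Spaces.** Hyperbolic SVMs were introduced by Cho et al. (2019). Chien et al. (2021) gave a convex formulation whose reference point is computed from convex hulls, and Prakash et al. (2024) made it federated. The last work bounds hull complexity for uniform data and evaluates accuracy experimentally.

**Distributed PAC Learning.** Counting transmitted examples goes back to Daumé et al. (2012) and Balcan et al. (2012), and was formalized by Kane et al. (2019). The two baselines above appear in the first two papers. Balcan et al. also learn intersection-closed classes in one round, and all VC classes in several rounds. The lower bounds for halfplanes of Daumé et al. and Kane et al. use adversarially partitioned data. They do not apply to i.i.d. clients, where a single client already achieves error $O(1/n)$. Our planar configuration of small arcs along a convex curve resembles the nested construction of Kane et al.

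**One-Shot FL.** Salehkaleybar et al. (2021) found an exponent $1/d$ for one-shot estimation of the minimizer of a smooth, strongly convex loss. Their obstruction is the cost of describing a gradient field, and their results do not cover classification error. Exchanging support vectors or violated constraints is a familiar step of iterative algorithms (Clarkson, 1995; Graf et al., 2004).

**Techniques.** Resolving disagreements with a further classifier appears in Schapire (1990), and predicting only forced labels appears in Rivest and Sloan (1988). Our local votes adapt the compression argument of Moran and Yehudayoff (2016). Lemma A.2 adapts the level-set analysis of Aden-Ali et al. (2024), and Lemma C.1 follows the sub-Gaussian method of Barnes et al. (2020). The tail bound of Campi and Garatti (2008) implies that the best of $L$ independent sampled convex programs in $d$ variables has violation probability $O(d/(nL^{1/d}))$. This suggests our exponent, but gives the server no way to identify that solution.

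## 3 Linear Classification in Hyperbolic Spaces

We normalize the curvature to $-1$, so that the Poincaré ball is $\mathbb B^d=\{x\in\mathbb R^d:\|x\|<1\}$. The Klein map
$$\phi(x)=\frac{2x}{1+\|x\|^2}$$
is a bijection of $\mathbb B^d$. It takes geodesics to segments and Poincaré hyperplanes to affine hyperplanes. Let $\mathcal P_d$ be the class of classifiers that output $+1$ if $\langle \boldsymbol w,\phi(x)\rangle+b>0$ and $-1$ otherwise. The two constant classifiers are included. A labeled set is *realizable* by a class if some member agrees with all of its labels.

**SVM in Klein Coordinates.** For a finite set $S$ that is realizable by $\mathcal P_d$ and contains both labels, let $\mathrm{SVM}(S)$ be given by the unique solution of
$$\min_{\boldsymbol w,b}\ \tfrac12\|\boldsymbol w\|^2\quad\text{s.t.}\quad y(\langle \boldsymbol w,\phi(x)\rangle+b)\ge1\quad\forall (x,y)\in S.$$
If only one label occurs, $\mathrm{SVM}(S)$ is that constant. There is a *basis* $B(S)\subseteq S$ such that
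$$|B(S)|\le d+1,\qquad \mathrm{SVM}(T)=\mathrm{SVM}(S)\ \text{ whenever } B(S)\subseteq T\subseteq S.\tag{1}$$
Indeed, the optimality conditions express $(\boldsymbol w,0)$ as a nonnegative combination of the vectors $y(\phi(x),1)$ of active constraints. By Carathéodory's theorem, $d+1$ of them suffice. In the constant case, one point suffices.

By (1) and exchangeability, the SVM trained on $N$ i.i.d. points has expected error at most $(d+1)/(N+1)$. It depends only on the convex hulls of the two classes. Hence, transmitting exact local hulls attains the centralized rate.

**General Classes.** For a class of VC dimension $v$, we use the one-inclusion predictor $\mathrm{OI}$ of Haussler et al. (1994). For every finite realizable set $T$, the classifier $\mathrm{OI}(T)$ is correct on $T$, and at most $v$ points $x\in T$ are misclassified by $\mathrm{OI}(T\setminus\{x\})$. Its expected error after $N$ i.i.d. points is at most $v/(N+1)$.

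Our upper bounds depend on a slightly smaller parameter than the VC dimension.

**Definition 1. (Anchored dimension)** The anchored dimension of $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ is the supremum, over all $(x,y)$, of the VC dimension of $\{h\in\mathcal H:h(x)=y\}$.

The anchored dimension is at most the VC dimension, and anchored dimension $d$ implies VC dimension at most $d+1$. On a finite set, the labelings realized by $\mathcal P_d$ are closed under negation. By Radon's theorem, no $d+2$ points are shattered. It follows that $\mathcal P_d$ has anchored dimension at most $d$.

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. We make the usual measurability assumptions on $\mathcal H$ and on the selection rules.

## 4 One-Shot Federated Classification: Problem Formulation and Solution

**1. Data Model and Privacy Leakage.** An instance consists of a distribution $D$ on $\mathcal X$ and a target $h^*\in\mathcal H$, both unknown. Each of $L$ clients independently draws $n$ points from $D$, labeled by $h^*$. The server has no data.

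**Definition 2. ($k$-Protocol)** In a $k$-protocol, each client sends one message, consisting of a set of at most $k$ of its labeled points and a string of $k$ bits. The server then outputs any classifier $f$. Shared and private randomness are allowed, and clients may follow different rules. The minimax error is
$$R_{\mathcal H}(n,L,k)=\inf_{k\text{-protocols}}\ \sup_{D,h^*}\ \mathbb E\,D\{x:f(x)\ne h^*(x)\}.$$

The bits may refer to the revealed points through a fixed ordering of $\mathcal X$. A server that receives points can quantize, mask and aggregate them itself. Our lower bounds therefore also cover the transmission of $k$ quantized points by secure aggregation.

**2. Classification at the Client Level.** Let $d\ge2$ bound the anchored dimension, and put $\eta=1/(d+3)$.

**Definition 3. (Vote)** A vote $F$ is a finite list of members of $\mathcal H$. We set $F(x)=y$ if at least a fraction $1-\eta$ of the list outputs $y$. Otherwise, $F$ abstains. The vote is *right* at $x$ if $F(x)=h^*(x)$ and *wrong* if $F(x)=-h^*(x)$. It *fails* at $x$ if it is not right. A *local learner* $A$ maps each realizable training set to a vote that is right on that set.

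Since $(d+2)\eta<1$, a union bound gives the following property.

> **(P)** On any $d+2$ points at which a vote does not abstain, some member of $\mathcal H$ agrees with it.

For $\mathcal P_d$, the local learner is the SVM, viewed as a list of length one. For general classes, Lemma A.1 provides a local learner whose vote is described by $O(d^4\log n)$ training points.

**3. Transmission.** We designate $m$ clients as the *committee* and call the others *witnesses*. Each committee vote is trained on $s$ points. There are two versions of the protocol.

- *Support-vector protocol, for $\mathcal P_d$.* Let $s=n-1$, and let clients $1,\dots,m$ form the committee. A committee member sends the basis of its first $s$ points. A witness sends its first point and the basis of all its $n$ points. The server computes the SVM $g$ of all witness points. No message has more than $d+2$ points.
- *Hold-out protocol, for general $\mathcal H$.* Let $s=\lceil n/2\rceil$. Each client sends its first point and a description of the vote trained on its first $s$ points. It also tests that vote on a $\mathrm{Poisson}(s/4)$ number of further points and sends those on which the vote fails. The server computes $g$ by applying $\mathrm{OI}$ to all received points. It chooses the committee uniformly at random.

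**4. Classification at the Server.** A point $x$ is *forced* by a labeled set $T$ if all members of $\mathcal H$ consistent with $T$ give $x$ the same label. The server classifies $x$ by the first rule that applies.

1. If the received points force $x$, output the forced label.
2. If all $m$ committee votes output the same label, output it.
3. Output $g(x)$.

For $\mathcal P_d$, rule 1 is a linear feasibility test, so the whole protocol runs in polynomial time.

## 5 Detailed Explanations and Main Results

### 5.1 The Poincaré Disc

**Theorem 5.1.** *For all $L\ge1$ and $4\le k\le n$,*
$$c\,\min\Big\{\frac1{n\sqrt L},\frac1{kL}\Big\}\ \le\ R_{\mathcal P_2}(n,L,k)\ \le\ C\,\min\Big\{\frac1{n\sqrt L},\frac1{kL}\Big\}.$$

In particular, error at most $a/(nL)$ requires $k\ge cn/a$ as soon as $L>(a/c)^2$.

The idea of the lower bound is as follows. The negative class consists of $M$ equally likely points. The positive class has mass about $1/M$ and is spread over a short hidden arc. One negative point may lie on this arc. A client can recognize that point only if it also holds a positive point, and the expected number of clients holding both is about $L(n/M)^2$. When $M\gg n\sqrt L$ and $M\gg kL$, the server cannot distinguish the exceptional point from a fresh positive point.

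The protocol also tolerates the label switching considered by Prakash et al. If $L\le n^2$ and each client may reverse all of its labels, Theorem 5.1 remains true with error measured up to a global reversal (Appendix E).

### 5.2 Classes of Finite VC Dimension

**Theorem 5.2.** *Let $d\ge2$.*

*(a) Suppose that $\mathcal H$ has VC dimension, or merely anchored dimension, at most $d$. If $Cd^4\log^2(2n)\le k\le n$, then for all $L\ge1$,*
$$R_{\mathcal H}(n,L,k)\le C\min\Big\{\frac d{nL^{1/d}},\frac d{kL}\Big\}.$$

*(b) There is a class $\mathcal H_d$ of VC dimension at most $d$ such that, for all $n,L,k\ge1$,*
$$R_{\mathcal H_d}(n,L,k)\ge c\min\Big\{\frac d{nL^{1/d}},\frac1{d^2kL}\Big\}.$$

For $Cd^4\log^2(2n)\le k\le n/(d^3L)$, the worst-case error over classes of VC dimension at most $d$ is therefore $\Theta(d/(nL^{1/d}))$, with universal constants. In this range, $2^d$ clients improve on one client only by a constant factor. For fixed $d$, the bounds match over the entire range of $k$ in part (a).

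The upper bound balances two errors. Disagreements of the committee occur where local votes fail, and $g$ is trained on such failures. As a result, rule 3 contributes error $O(d^2m/(nL))$.

The main step is to show that unanimous mistakes contribute only $O(d\,m^{-1/(d-1)}/n)$. Consider a region on which local votes are almost always wrong, and take $d+1$ random points in it. If the region is not too light, inserting up to $d-1$ of these points into a training set does not correct the vote on the others. This produces all labelings with at most $d-1$ correct labels. The target provides the labeling with $d+1$ correct labels. Since the points are not shattered, some labeling with exactly one mistake is missing. Hence one point is forced by the others, and rule 1 repairs the region.

### 5.3 The Poincaré Ball

**Theorem 5.3.** *For $d\ge2$, let $\alpha_d=\min\{d,\lfloor d/2\rfloor+2\}$ and $\beta_d=\lfloor(d+4)/3\rfloor$. If $d+2\le k\le n$, then*
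$$R_{\mathcal P_d}(n,L,k)\le\frac{Cd}{nL^{1/\alpha_d}}.$$
*If $n\ge C^dkL^4$, then*
$$R_{\mathcal P_d}(n,L,k)\ge\frac{cd}{nL^{1/\beta_d}}.$$

The need for exponentially many clients thus arises already for linear classifiers. The upper bounds of all three theorems are proved in Appendices A and B, and the lower bounds in Appendices C and D.

## 6 Conclusion

We determined the optimal accuracy of one-shot federated classification as a function of the number of revealed points, both for the Poincaré disc and for the worst class of a given VC dimension. The upper bounds assume realizable, identically distributed data, and the final classifier need not be linear. The lower bounds are worst-case statements and do not exclude better rates under margin or density assumptions. The exact exponent for $\mathcal P_d$ with $d\ge3$ remains open, as does the optimal rate for a fixed number of rounds greater than one.

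## Appendix A. Local Learners

In Appendices A and B, the class $\mathcal H$ has anchored dimension at most $d$, where $d\ge2$. Its VC dimension is then at most $d+1$.

**Lemma A.1.** *For training sets of size at most $n$, there is a local learner whose vote is a fixed function of a sequence of $\kappa\le Cd^4\log(2n)$ labeled training points.*

*Proof.* Fix a rule that selects a consistent hypothesis for every realizable tuple. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), every distribution on the training set admits a tuple of $O((d/\eta)\log(d/\eta))=O(d^3)$ training points whose selected hypothesis has error at most $\eta/6$.

By the minimax theorem, there is a distribution over such tuples under which each training point is misclassified with probability at most $\eta/6$. Draw $T=\lceil\eta^{-1}\log_2(2n)\rceil$ tuples independently. By the Chernoff bound, a given point is misclassified at least $\eta T$ times with probability at most $2^{-\eta T}\le1/(2n)$. Some outcome therefore gives a vote that is right on all training points. ∎

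Now fix an instance and any local learner $A$. Let $e_F(x)$ be the fraction of members of $F$ that misclassify $x$. For $S\sim D^s$, define
$$\mu=sD,\qquad q(x)=\Pr[A(S)\text{ is wrong at }x],\qquad \bar q(x)=\Pr[e_{A(S)}(x)\ge\tfrac12].$$
Note that $q\le\bar q$.

**Lemma A.2.** *We have $\int\bar q^{\,3}\,d\mu\le Cd$.*

*Proof.* Let $\psi$ equal $0$ on $[0,\frac14]$ and $1$ on $[\frac12,1]$, and be linear in between. The functions $e_F$ lie in the convex hull of a class of VC dimension at most $d+1$. Symmetrization, contraction and the Rademacher bound for VC classes (Boucheron et al., 2005, Section 3) give, for $N$ i.i.d. points $x_i$ from any distribution $P$,
$$\mathbb E\sup_F\Big(\int\psi(e_F)\,dP-\frac1N\sum_{i=1}^N\psi(e_F(x_i))\Big)\le C\sqrt{d/N}.$$

Let $E=\{\bar q\ge\tau\}$ have positive mass, and let $N$ count the training points in $E$. Given $N$, these points are i.i.d. from $P=D(\cdot\mid E)$. The function $\psi(e_{A(S)})$ vanishes on them, because $\eta\le1/4$. Since $\mathbb E[1/(N+1)]\le1/\mu(E)$,
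$$\tau\le\mathbb E\int\psi(e_{A(S)})\,dP\le C\,\mathbb E\sqrt{\frac d{N+1}}\le C\sqrt{\frac d{\mu(E)}}.$$
Thus $\mu\{\bar q\ge\tau\}\le Cd/\tau^2$. Integrating against $3\tau^2\,d\tau$ over $[0,1]$ proves the claim. ∎

**Lemma A.3.** *There is a universal constant $C_1\ge1$ with the following property. Let $s\ge2d$, let $r\in[d/2,d]$ be an integer, and let $\theta>0$ satisfy $t:=C_1d\,\theta^{1/r}\le d$. Suppose that $W\subseteq\{q\ge1-\theta\}$ and $\mu(W)\ge t$. Put*
$$\nu=D(\cdot\mid W),\qquad D'=\frac{\mu-t\nu}{s-t}.$$
*For $b\le d+2$, draw $x_0\sim D'$ and $x_1,\dots,x_b\sim\nu$ independently. With probability at least $1/2$, the following holds for every $J\subseteq[b]$ with $|J|\le r$: some vote is right at $x_0$ and at all $x_i$ with $i\in J$, and wrong at all $x_i$ with $i\in[b]\setminus J$.*

*Proof.* Since $t\nu\le\mu$, the measure $D'$ is a distribution, and $D=\frac ts\nu+(1-\frac ts)D'$. Fix $J$ and let $j=|J|$. The probability that exactly $j$ of $s$ draws use the component $\nu$ is
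$$\binom sj\Big(\frac ts\Big)^j\Big(1-\frac ts\Big)^{s-j}\ge\Big(\frac td\Big)^je^{-2t}\ge\Big(\frac td\Big)^re^{-2d}=C_1^r\theta e^{-2d}.$$
Conditioned on this event, the training set has the same law as the set formed by $(x_i)_{i\in J}$, the point $x_0$, and $s-j-1$ fresh draws from $D'$. Let $F_J$ be the vote trained on the latter set.

For $x\in W$, the unconditioned vote is wrong at $x$ except with probability $\theta$. Hence $F_J$ is wrong at $x$ except with probability at most $e^{2d}C_1^{-r}$. The points $x_i$ with $i\in[b]\setminus J$ are independent of $F_J$, and $F_J$ is right on its training set. A union bound over $J$ and $i$ bounds the failure probability by $2^{d+2}(d+2)e^{2d}C_1^{-d/2}$. This is at most $1/2$ for large $C_1$. ∎

## Appendix B. Proof of the Upper Bounds

Assume for now that $s\ge2d$ and $3\le m\le L/2$. In the hold-out protocol, we temporarily allow unlimited hold-out points and unlimited message length. These assumptions are removed in Section B.3.

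Let $u(x)$ be the probability that the witness points do not force $x$. Rule 1 never errs. Given the committee, its votes are i.i.d. and independent of the witness messages. Therefore
$$s\,\mathbb E\,D\{f\ne h^*\}\le\int q^mu\,d\mu+\mathbb E\,\mu(Z),\tag{2}$$
where $Z$ is the set of points at which $g$ errs and some committee vote fails.

### B.1 Disagreements

**Lemma B.1.** *In both protocols, $\mathbb E\,\mu(Z)\le Cd^2m/L$.*

*Proof.* In the support-vector protocol, $g$ is independent of the committee, and votes never abstain. Hence
$$\mathbb E\,\mu(Z)\le m\,\mathbb E\int q\,\mathbf 1[g\ne h^*]\,d\mu.$$
Introduce an additional independent witness with sample $S_0$. Count the positions of $S_0$ whose point is misclassified both by $g$ and by the SVM of the other $n-1$ positions. The expected count is $n\,\mathbb E\int q\,\mathbf 1[g\ne h^*]\,dD$.

By (1), the counted points are distinct elements of $B(S_0)$. So the count is at most $d+1$, and it is zero unless $g$ errs on the additional message. The $L-m+1$ witness messages are exchangeable, and a basis of their union is covered by $d+1$ of them. Deleting any other message leaves the SVM unchanged. Thus $g$ errs on the additional message with probability at most $(d+1)/(L-m+1)$. This gives $\mathbb E\,\mu(Z)\le2(d+1)^2m/L$.

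In the hold-out protocol, condition on the first $s$ points of all clients. This fixes the votes $F_i$ and the set $T$ of points sent from the training sets. The reported failures form a Poisson process $\Pi$ with intensity
$$\rho(dx)=\tfrac14\sum_{i=1}^L\mathbf 1[F_i\text{ fails at }x]\,\mu(dx).$$
By the Mecke identity,
$$\mathbb E\,\rho\{g\ne h^*\}=\mathbb E\sum_{x\in\Pi}\mathbf 1\big[\mathrm{OI}(T\cup\operatorname{supp}(\Pi-\delta_x))\text{ errs at }x\big]\le d+1.$$
Here, repeated points and points of $T$ contribute nothing, and the remaining terms are leave-one-out mistakes on $T\cup\operatorname{supp}\Pi$. The committee is chosen independently of the data and contains each client with probability $m/L$. Hence $\mathbb E\,\mu(Z)\le4(d+1)m/L$. ∎

### B.2 Unanimous Mistakes

**Lemma B.2.** *In both protocols, the point set $Y$ of a witness message satisfies $\Pr[Y\cap U\ne\emptyset]\ge D(U)$ for every $U$. If $U\subseteq\{q\ge\frac12\}$, then also*
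$$\Pr[Y\cap U\ne\emptyset]\ge c_0\min\{1,\mu(U)/d\},$$
*where $c_0\in(0,1)$ is universal.*

*Proof.* The first claim holds because $Y$ contains the first point of the client.

In the support-vector protocol, count the positions whose point lies in $U$ and is misclassified by the SVM of the other positions. The expected count is $n\int_Uq\,dD\ge\mu(U)/2$. The count is at most $d+1$, and all counted points are sent. So the probability is at least $\mu(U)/(2d+2)$.

In the hold-out protocol, some hold-out point lies in $U$ with probability $1-e^{-\mu(U)/4}$. The first such point is independent of the vote, so it is sent with probability at least $1/2$. ∎

**Lemma B.3.**

*(a) For $\mathcal P_d$ and $r=\lfloor d/2\rfloor+1$, we have $\int q^m\,d\mu\le Cd\,m^{-1/r}$.*

*(b) For either protocol and $r=d-1$, put*
$$G=\Big\lceil\frac{m^{1/r}}{c_0}\Big\rceil,\qquad K=\Big\lfloor\frac{L-m}{(d+1)G}\Big\rfloor,\qquad\pi_0=\frac1{2^{d+2}(d+1)}.$$
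*Then $\int q^mu\,d\mu\le Cd\,(m^{-1/r}+e^{-\pi_0K})$.*

*Proof.* We start with a reduction used in both parts. For $\mathcal X_0\subseteq\mathcal X$, write
$$W_\theta=\mathcal X_0\cap\{q\ge\max(\tfrac12,1-\theta)\},\qquad t_\theta=C_1d\,\theta^{1/r}.$$
Suppose that
$$\mu(W_\theta)<t_\theta\quad\text{whenever }\theta\ge1/m\text{ and }t_\theta\le d.\tag{3}$$
Lemma A.2 gives $\mu\{q\ge\frac12\}\le Cd$, which covers the case $t_\theta>d$. Thus $\mu(W_\theta)\le Cd\,\theta^{1/r}$ for all $\theta\ge1/m$. Use $q^m\le2^{3-m}q^3$ where $q<\frac12$, and $q^m\le e^{-m(1-q)}$ elsewhere. Since $W_\theta$ grows with $\theta$, we obtain
$$\int_{\mathcal X_0}q^m\,d\mu\le Cd\,2^{-m}+\int_0^\infty e^{-v}\mu(W_{\max(v,1)/m})\,dv\le Cd\,m^{-1/r}.\tag{4}$$

*Part (a).* Take $\mathcal X_0=\mathcal X$ and suppose that (3) fails. Apply Lemma A.3 with $b=d+2$, and apply (P) to $x_1,\dots,x_{d+2}$. We obtain $d+2$ points on which $\mathcal P_d$ realizes every labeling with at most $r=\lfloor(d+2)/2\rfloor$ correct labels. For any labeling, either it or its negation is of this kind. The points are therefore shattered, contradicting Radon's theorem. So (3) holds, and (4) proves the claim.

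*Part (b).* Form $K$ disjoint blocks of witnesses, each consisting of $d+1$ groups of size $G$. Let $\pi(x)$ be the probability that the points sent by one block force $x$. Take $\mathcal X_0=\{\pi<\pi_0\}$. Outside $\mathcal X_0$, independence of the blocks gives $u\le e^{-\pi_0K}$. By Lemma A.2, this region contributes at most $Cd\,e^{-\pi_0K}$. It remains to prove (3).

Suppose that (3) fails for some $\theta$. Apply Lemma A.3 with $W=W_\theta$ and $b=d+1$. On the event in that lemma, (P) shows that hypotheses correct at $x_0$ realize every labeling of $x_1,\dots,x_{d+1}$ with at most $d-1$ correct labels. The target realizes the labeling with $d+1$ correct labels.

If no $x_i$ with $i\ge1$ were forced by $x_0$ and the other $d$ points, all labelings with exactly $d$ correct labels would also be realized by hypotheses correct at $x_0$. The class $\{h:h(x_0)=h^*(x_0)\}$ would then shatter $d+1$ points, which is impossible. By symmetry,
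$$\Pr[x_{d+1}\text{ is forced by }x_0,x_1,\dots,x_d]\ge\frac1{2(d+1)}.\tag{5}$$

Let $Y_0,\dots,Y_d$ be the point sets sent by the groups of one block. For every $U$,
$$\frac{\mu(U\cap W)}d\ge\frac{t_\theta}d\,\nu(U)\ge m^{-1/r}\nu(U).$$
By Lemma B.2 and the choice of $G$, each $Y_i$ meets $U$ with probability at least $1-e^{-\nu(U)}\ge\nu(U)/2$. Moreover, $Y_0$ meets $U$ with probability at least $D(U)\ge D'(U)/2$.

Fix $x$, and consider the probability that some tuple in $Y_0\times\dots\times Y_d$ forces $x$. Replace the independent sets $Y_i$, one at a time, by the singletons $\{x_i\}$. Given the other factors, the event says that $Y_i$ meets a certain fixed set. Each replacement therefore increases the probability by a factor of at most two. Averaging over $x\sim\nu$ and using (5), we get
$$\int\pi\,d\nu\ge\frac{2^{-(d+1)}}{2(d+1)}=\pi_0.$$
This contradicts $\nu(\mathcal X_0)=1$, and (3) follows. ∎

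### B.3 Completing the Proofs

The bounds $Cd/(kL)$ follow by sending the first $k$ points of each client and applying $\mathrm{SVM}$ or $\mathrm{OI}$.

For the remaining bounds, let $r=\alpha_d-1$ for $\mathcal P_d$, and $r=d-1$ for general classes. In both cases $r\ge d/2$. We must achieve error $Cd/(nL^{1/(r+1)})$.

Suppose first that $L\ge C_2^d$ for a sufficiently large universal constant $C_2$. Choose
$$m=\lfloor(L/d)^{r/(r+1)}\rfloor.$$
Then $3\le m\le L/2$ and $m^{1/r}\le\sqrt L$. In Lemma B.3(b), this gives $K\ge c\sqrt L/d$ and hence $e^{-\pi_0K}\le1/L$. Combining (2) with Lemmas B.1 and B.3 yields
$$\mathbb E\,D\{f\ne h^*\}\le\frac{Cd}n\Big(m^{-1/r}+\frac1L+\frac{dm}L\Big)\le\frac{Cd}n\Big(\frac dL\Big)^{1/(r+1)}\le\frac{Cd}{nL^{1/(r+1)}}.$$
The last step uses $d^{1/(r+1)}\le d^{2/d}\le3$.

*Few clients.* If $L<C_2^d$, then $L^{1/(r+1)}\le C_2^2$, so error $Cd/n$ suffices. For $\mathcal P_d$, one local SVM achieves this. In general, one client splits its sample into five parts of size $\lfloor n/5\rfloor$ and sends five votes. The server takes the simple majority within each vote, and then the majority of the five results. By Lemma A.2, the expected error is at most $10\int\bar q^{\,3}dD\le Cd/n$.

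*Small samples.* For $\mathcal P_d$, the condition $s\ge2d$ fails only if $n\le2d$. In that case, sending $d+2$ points per client gives error at most $1/L\le2d/(nL)$. In Theorem 5.2(a), the condition follows from the assumption on $k$.

*The budget of the hold-out protocol.* If $L>n^2$, one point per client already gives error at most $(d+1)/L\le(d+1)/(nL^{1/d})$. Assume therefore that $L\le n^2$. The assumption on $k$ gives $\kappa\le s/2$ in Lemma A.1. Each of the $s^\kappa$ index sequences defines a vote that is independent of at least $s/2$ training points. Consequently,
$$\Pr\big[D\{A(S)\text{ fails}\}>\varepsilon\big]\le s^\kappa e^{-\varepsilon s/2}.\tag{6}$$
Take $\varepsilon=C\kappa\log(2n)/s$ and apply Poisson tail bounds. Except with probability $Cn^{-5}$, a client needs at most $n-s$ hold-out points and reports at most $C\kappa\log(2n)$ failures. Describing its vote takes $\kappa$ points and $C\kappa\log(2n)$ bits, so the message fits within the budget.

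In the exceptional case, the client sends no points. This increases the expected error by at most $CLn^{-5}\le C/(nL)$. The upper bounds of Theorems 5.1–5.3 follow. ∎

## Appendix C. Proof of the Lower Bounds

Write $\mathrm H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard facts that $\mathrm H$ is a metric, that $\mathrm H^2$ is jointly convex and subadditive over products, and that $\mathrm H^2\le\mathrm{TV}\le\sqrt2\,\mathrm H$.

**Lemma C.1.** *Draw at most $n$ independent uniform indices from $[M]$, where $M\ge4n$ and the number of draws is fixed. Let $P$ be the law of a function of these indices that takes at most $\Gamma$ values. Let $P^{(j)}$ be its law conditioned on $j$ not being drawn. Then*
$$\sum_{j=1}^M\mathrm H^2(P,P^{(j)})\le\frac{4\log\Gamma}{\log(M/n)}.$$

*Proof.* Let $\xi_j$ indicate that $j$ is drawn, and put $a=\mathbb E\xi_j\le n/M\le1/4$. We may assume $a>0$. The Kearns–Saul inequality (see Berend and Kontorovich, 2013) states that
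$$\mathbb E\,e^{\gamma(\xi_j-a)}\le\exp\Big(\frac{(1-2a)\gamma^2}{4\log((1-a)/a)}\Big)\qquad(\gamma\in\mathbb R).$$
Since $(1-a)/a\ge a^{-1/2}$, the right side is at most $e^{\sigma^2\gamma^2/2}$, where $\sigma^2=1/\log(M/n)$. The $\xi_j$ are negatively associated (Dubhashi and Ranjan, 1998). Hence, for coefficients $\gamma_j$ of a common sign,
$$\mathbb E\exp\Big(\sum_j\gamma_j(\xi_j-a)\Big)\le\exp\Big(\frac{\sigma^2}2\sum_j\gamma_j^2\Big).$$

Fix a value of the function with probability $p>0$, and let $\Delta_j$ be the conditional mean of $\xi_j-a$ given this value. By Jensen's inequality, the left side above is at least $p\exp(\sum_j\gamma_j\Delta_j)$. Choose first $\gamma_j=\max(\Delta_j,0)/\sigma^2$ and then $\gamma_j=\min(\Delta_j,0)/\sigma^2$. Adding the two resulting bounds gives
$$\sum_j\Delta_j^2\le4\sigma^2\log(1/p).$$
Under $P^{(j)}$, the value has probability $p(1-\Delta_j/(1-a))$. Its contribution to $\mathrm H^2(P,P^{(j)})$ is at most $p\Delta_j^2/(2(1-a)^2)\le p\Delta_j^2$. Sum over $j$ and over all values, and bound the entropy by $\log\Gamma$. ∎

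**Definition 4. (Design)** Let $1\le\ell\le r$, $\Lambda\ge1$ and $\zeta>0$. A class $\mathcal H$ has an $(r,\ell,\Lambda,\zeta)$-design if, for every $M$, there are a distribution $\nu$ and a random distribution $V$ on $\mathcal X$ with the following properties.

- **(D1)** Let $0\le j\le r-1$. Given $V$, draw $x_1,\dots,x_j,x$ independently from $V$. Draw $z\sim\nu$ independently. For every $[0,1]$-valued function $\chi$,
$$\mathbb E\,\chi(x_1,\dots,x_j,x)\le\Lambda\,\mathbb E\,\chi(x_1,\dots,x_j,z)+\zeta.$$
- **(D2)** Draw $\ell$ points from $V$ and $M$ points from $\nu$. With probability at least $1-\zeta$, some $h\in\mathcal H$ equals $-1$ at all these points and equals $+1$ $V$-almost everywhere.

**Lemma C.2.** *If $\mathcal H$ has an $(r,\ell,\Lambda,\zeta)$-design with $\zeta=1/(20L)$, then*
$$R_{\mathcal H}(n,L,k)\ge c\min\Big\{\frac\ell n,\ \frac r{nL^{1/(r+1)}},\ \frac\ell{r^2\Lambda\log(2\Lambda)\,kL}\Big\}.$$

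*Proof.* Put $\lambda=L^{1/(r+1)}$. For a large universal constant $C_3$, let
$$M=\big\lceil\max\{4n,\ 60\ell n\lambda/r,\ C_3r^2\Lambda\log(2\Lambda)kL\}\big\rceil,\qquad N=M+2\ell-1\le2M.$$
Fix a protocol with worst-case error $R$, and extend it arbitrarily to nonrealizable samples. It suffices to prove $R\ge\ell/(10M)$.

*Two random instances.* Draw $V$. Then draw $x,y_2,\dots,y_\ell$ from $V$, and $z_1,\dots,z_M$ from $\nu$. Define
$$D_0=\frac1N\Big(\ell V+\sum_{i=2}^\ell\delta_{y_i}+\sum_{j=1}^M\delta_{z_j}\Big),$$
and obtain $D_1$ by replacing $z_1$ with $x$. Draws from the component $\ell V$ are labeled $+1$, and all other draws are labeled $-1$. By (D2), both instances are realizable with probability at least $1-\zeta$.

Under $D_1$, the $\ell$ negative atoms $x,y_2,\dots,y_\ell$ are exchangeable. Under $D_0$, the point $x$ is a fresh draw from the positive component. Thus
$$R\ge\frac\ell N\big(\Pr\nolimits_1[f(x)=+1]-\zeta\big),\qquad R\ge\frac\ell N\big(\Pr\nolimits_0[f(x)=-1]-\zeta\big).$$

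Let $\omega$ consist of $V$, $x$, the $y_i$, the $z_j$ and all randomness of the protocol. Given $\omega$, the messages are independent under either instance. Let $\mathrm H_i^2$ be the squared Hellinger distance between the two conditional laws of message $i$. Adding the last two inequalities gives
$$2R\ge\frac\ell N\Big(1-2\zeta-\Big(2\sum_{i=1}^L\mathbb E\,\mathrm H_i^2\Big)^{1/2}\Big).$$
It is therefore enough to show that $\mathbb E\,\mathrm H_i^2\le1/(8L)$ for each client.

Call a draw *special* if it uses the component $\ell V$ or one of the atoms $y_2,\dots,y_\ell$. The special draws have the same law under both instances. Condition further on their positions, components and values, and let $\Phi$ be the resulting squared Hellinger distance. By convexity, $\mathbb E\,\mathrm H_i^2\le\mathbb E\,\Phi$. The other draws are specified by independent uniform indices in $[M]$. The two instances differ only in the point attached to index $1$. Let $J$ be the number of special draws.

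*The case $J\ge r$.* The two messages coincide unless index $1$ is drawn. Hence $\Phi\le n/M\le r/(60\lambda)$. Also,
$$\Pr[J\ge r]\le\binom nr\Big(\frac{2\ell}M\Big)^r\le\Big(\frac{6\ell n}{rM}\Big)^r\le(10\lambda)^{-r}.$$
This case contributes at most $r10^{-r}/(60L)\le1/(600L)$ to $\mathbb E\,\Phi$.

*The case $J<r$.* Fix the positions and components of the special draws. Their values are determined by at most $r-1$ independent draws from $V$, and $x$ is one further draw. The quantity $\Phi$ depends on $V$ only through these points. By (D1), we may replace $x$ with an independent draw from $\nu$, at the cost of a factor $\Lambda$ and an additive term $\zeta$.

After the replacement, each of the two lists of $M$ atoms is i.i.d. from $\nu$ and independent of the special draws. Let $P$ be the conditional law of the message for the list $z_1,\dots,z_M$, and define $P^{(j)}$ as in Lemma C.1. The law $P^{(1)}$ is the same for both lists. By the triangle inequality and exchangeability, the expectation of $\Phi$ after the replacement is at most
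$$4\,\mathbb E\,\mathrm H^2(P,P^{(1)})=\frac4M\,\mathbb E\sum_{j=1}^M\mathrm H^2(P,P^{(j)}).$$
Under the conditioning, at most $M+r\le2M$ labeled points can occur. The number of possible messages is at most $2^k(2eM/k)^k\le(11M/k)^k$. By Lemma C.1, this case contributes at most
$$\frac{16\Lambda k\log(11M/k)}{M\log(M/n)}+\zeta.\tag{7}$$

Since $M/n\ge\max\{4,\lambda/r\}$, we have
$$\log L\le(r+1)\big(\log(M/n)+\log r\big)\le2r^2\log(M/n).$$
Put $v=M/(kL)\ge C_3r^2\Lambda\log(2\Lambda)$. For large $C_3$, the first term of (7) is at most
$$\frac{16\Lambda(\log(11v)+2r^2)}{vL}\le\frac1{20L}.$$
Altogether, $\mathbb E\,\mathrm H_i^2\le(\frac1{600}+\frac1{20}+\frac1{20})/L<1/(8L)$. ∎

## Appendix D. Construction of the Designs

Throughout this appendix, $\zeta=1/(20L)$. Any bounded subset of $\mathbb R^d$ can be scaled into the Klein ball. For $\mathcal P_d$, it therefore suffices to use affine functions on a bounded set.

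### D.1 The Lower Bound in Theorem 5.1

Choose an integer $Q\ge M/\zeta$. For $a\in[Q]$ and $b\in[0,\frac18]$, put
$$p(a,b)=\big(a+b,\ (a+b)^2-2b^2\big)\in\mathbb R^2.$$
Let $V_a$ be the law of $p(a,b)$ for uniform $b$. Let $V=V_a$ for uniform $a$, and let $\nu=\mathbb E\,V$. Then (D1) holds with $r=\Lambda=1$.

Consider the affine function
$$\Psi_{a,b}(u,v)=v-2(a-b)u+(a-b)^2-2b^2.$$
Substitution gives
$$\Psi_{a,b}(p(a',b'))=(a'-a+b+b')^2-2b^2-2b'^2.$$
For $a'=a$, this equals $-(b-b')^2$. For $a'\ne a$, it is at least $\frac9{16}-\frac1{16}>0$. The halfplane $\{\Psi_{a,b}<0\}$ thus contains all of arc $a$ except $p(a,b)$, and misses every other arc.

With probability at least $1-M/Q$, none of $M$ draws from $\nu$ lies on arc $a$. So (D2) holds with $\ell=1$. Lemma C.2 now gives the lower bound. ∎

### D.2 Proof of Theorem 5.2(b)

For each integer $1\le\ell\le d/2$ and each prime $p$, put $r=d-\ell$ and take a separate copy of $\mathbb F_p^2\times[0,1]$. The domain is the disjoint union of these components. A member of $\mathcal H_d$ is specified by a component, a polynomial $P$ over $\mathbb F_p$ of degree less than $r$, and at most $\ell$ exceptional points. It is positive exactly at the nonexceptional points of the form $(u,P(u),v)$ in that component.

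*VC dimension.* Suppose that $d+1$ points are shattered. They can all be labeled positively, so they lie in one component, over the graph of one polynomial $P$. Choose as many of them as possible with distinct first coordinates, but at most $r$. If a hypothesis is positive on the chosen points, its polynomial agrees with $P$ at the first coordinates of all $d+1$ points. It can therefore be negative on at most $\ell$ of them. At least $\ell+1$ points were not chosen, which contradicts shattering.

*The design.* Choose $p\ge\max\{M,r\}/\zeta$, and let $\nu$ be uniform on the corresponding component. For a uniformly random $P$, let $V$ be uniform on the points $(u,P(u),v)$.

In (D1), the first coordinate of $x$ differs from those of $x_1,\dots,x_j$ except with probability at most $r/p$. When it differs, the second coordinate of $x$ is uniform and independent of those points. So (D1) holds with $\Lambda=1$. A draw from $\nu$ lies over the graph of $P$ with probability $1/p$, and $V$ has no atoms. So (D2) holds as well.

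*The choice of $\ell$.* Put $\lambda_0=L^{1/d}$ and $\ell=\max\{1,\lfloor d/(2\lambda_0)\rfloor\}$. Then $d/(4\lambda_0)\le\ell\le d/2\le r$, and
$$L^{1/(r+1)}=\lambda_0^{1+(\ell-1)/(r+1)}\le\lambda_0^{1+1/\lambda_0}\le2\lambda_0.$$
The first two terms in Lemma C.2 are at least $d/(4n\lambda_0)$, and the third is at least $1/(d^2kL)$. ∎

### D.3 The Lower Bound in Theorem 5.3

Let $r=\beta_d-1=\lfloor(d+1)/3\rfloor$. If $r=1$, then $d\le4$, and the planar design of Section D.1 suffices. Assume that $r\ge2$, and put $\ell=r-1$.

On $[0,1]\times\mathbb R$, consider the linear space of functions
$$\frac{av^2+vP_1(u)+P_2(u)}{1+v^2},\qquad a\in\mathbb R,\quad\deg P_1\le r-1,\quad\deg P_2\le2r-2.$$
It has dimension $3r$, consists of bounded functions, and contains the constants. Extend the constant $1$ to a basis. The other $3r-1\le d$ basis functions map the domain into a bounded subset of $\mathbb R^d$, and every function in the space is an affine function of the image. A protocol for $\mathcal P_d$ therefore yields a protocol for the signs of these functions. It suffices to construct a design for that class.

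Let $P$ have degree at most $r-1$, with independent standard Gaussian coefficients. Let $V$ be the law of $(u,P(u))$ for uniform $u\in[0,1]$. Let $\nu$ be the product of the uniform and standard Cauchy distributions.

For (D2), let $u_1,\dots,u_\ell$ be the first coordinates of the draws from $V$. Label a point positively exactly when
$$(v-P(u))^2-\varepsilon\prod_{i=1}^\ell(u-u_i)^2<0.$$
On the graph of $P$, this holds everywhere except at the $\ell$ drawn points. The $M$ draws from $\nu$ almost surely miss the graph, so they are negative for sufficiently small $\varepsilon>0$.

For (D1), condition on $x_i=(u_i,P(u_i))$ for $i\le j\le r-1$, and on the first coordinate $u$ of $x$. The coefficient vector of $\prod_{i\le j}(X-u_i)$ has Euclidean norm at most $2^j$. It is orthogonal to each evaluation vector $(1,u_i,\dots,u_i^{r-1})$. The component of $P$ in this direction is therefore independent of the observed values. It follows that $v=P(u)$ is conditionally Gaussian, with standard deviation at least $2^{-j}\prod_i|u-u_i|$.

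The conditional density $\varrho$ of $x$ with respect to $\nu$ thus satisfies
$$\varrho(x)\le\frac{2^{j+1}(1+v^2)}{\prod_{i\le j}|u-u_i|}.$$
We have $\mathbb E|P(u)|\le\sqrt r$ and $\int_0^1|u-u'|^{-1/2}du'\le3$ for every $u\in[0,1]$. Hence $\mathbb E\sqrt{\varrho(x)}\le C^r$. By Markov's inequality, $\Pr[\varrho(x)>\Lambda]\le\zeta$ for $\Lambda=(C^r/\zeta)^2$. This proves (D1).

For this choice, $r^2\Lambda\log(2\Lambda)kL\le C^dkL^4\le n$. Since $r\ge\ell\ge cd$, Lemma C.2 gives $R_{\mathcal P_d}(n,L,k)\ge cd/(nL^{1/\beta_d})$. ∎

## Appendix E. Label Switching

Consider $\mathcal P_2$ with $L\le n^2$, and allow each client to reverse all of its labels. If $L<21$, one local SVM achieves the claimed error up to a global reversal. Assume that $L\ge21$.

Reversing the labels negates the affine function of an SVM, where constant classifiers are represented by $\pm1$. Choose bases so that they are unchanged by reversal. Let every client send its first point, marked by two bits, together with a basis of its local SVM. The support-vector protocol still uses at most four points. The sampling protocol can send its first $k-3\ge k/4$ points along with the basis.

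Say that a local affine function is *inaccurate* at a point if it vanishes there or has the wrong sign under the client's own convention. By the argument for (6), with $\kappa=3$, the inaccurate set has mass $O(\log n/n)$ except with probability $O(n^{-5})$.

Use the first points of clients $1,\dots,21$ as test points. A local function is accurate at its own first point and independent of the others. It is therefore inaccurate at six or more test points with probability $O(n^{-5})$. If this happens for no client, any two clients are both accurate on at least eleven test points. A majority comparison of their signs then reveals whether their conventions agree.

The server aligns all clients with client $1$ and runs the original protocol. The additional expected error is $O(Ln^{-5})=O(1/(nL))$, which does not affect the bound of Theorem 5.1. ∎
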